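# An Exact Contract Design for Phantom Demand Response with Nonnegative Bonuses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contract that a demand response aggregator (DRA) should offer to customers who choose a hidden effort to curtail load and can then manipulate the measured curtailment. We use the model of Dobakhshari and Gupta. Customers are risk neutral, effort and falsification have quadratic costs, noise is additive and independent across customers, and the payment is a share of the true profit plus a nonnegative bonus. Their optimal bonus is implicit, rests on concavity assumptions, and is computed only within two parametric families. We optimize over all bonus functions and against all deviations. For every noise density with finite variance, there is an optimal contract whose bonuses depend only on each customer's own report. It is obtained from a convex program for each bonus and a finite-dimensional problem for the shares and efforts. For Gaussian noise we solve the convex program for all parameter values: the solution is an explicit function of at most seven numbers, characterized by necessary and sufficient conditions. With Gaussian noise and no fixed curtailment target, a customer for whom falsification is cheap enough never under-reports. If falsification is costly enough, her optimal bonus rises and then returns to zero, and she under-reports with positive probability.

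## I. Introduction

In incentive-based demand response (DR), an aggregator pays customers for consuming less than a baseline. It observes neither the effort behind a reduction nor the load that would have occurred without the program. A customer who expects a DR event can therefore raise her load beforehand and be paid for a reduction that never took place [3]. A steeper payment buys more effort, but it also buys more of this phantom response.

Dobakhshari and Gupta [1] modeled the situation as moral hazard followed by costly falsification, and proposed paying a profit share together with a bonus on the measured reduction. Their general result [1, Theorems 2–4] gives first-order conditions for the report, the effort and the share, and leaves the bonus as an unevaluated maximization. It assumes that the bonus is concave and that the customer's utility is concave in effort. Explicit contracts are derived for a linear bonus and a Cournot bonus [1, Theorems 5 and 6]. Other DR work elicits baselines through self-reporting mechanisms [4], [5], or treats hidden effort in continuous time [6].

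The closest results on general bonus functions are those of Crocker and Slemrod [7], Crocker and Gresik [8], and their single-customer adaptation to DR [2]. These works replace the customer's choice of effort by its first-order condition. In [2] this step is justified by convexity of the distribution function in effort, which fails for additive noise on the real line. Beyer, Guttman and Marinovic [9] obtain convex contracts when productivity is privately known before contracting. Lauzier [10] obtains monotone contracts when downward manipulation is free. Without falsification, distant deviations in effort have been studied since Mirrlees [11]; see [12]–[14]. The recent justification of the first-order approach in [14] needs risk aversion and a high reservation utility, neither of which is present here.

Our contribution is to solve the design problem of [1] without concavity assumptions, parametric restrictions, or the first-order approach.

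- For every noise density with finite variance, we reduce the design of each bonus exactly to a convex program and show that an optimal contract exists (Theorem 1).
- For a broad class of smooth positive densities, we derive the form of the optimal report (Theorem 2).
- For Gaussian noise, we give a complete finite-dimensional solution (Theorem 3). The hazard-rate contract of the type found in [2], [7] is optimal exactly up to a threshold. We find the optimum beyond that threshold as well.
- For Gaussian noise, we identify ranges of parameters in which under-reporting does and does not occur at the optimum (Theorem 4). It was observed in [1] within the Cournot family, and in [2] for small reductions under a different participation constraint. Here it occurs at larger reductions than over-reporting does.

Several of our tools are classical. We use indirect utilities and ironing as in Mussa and Rosen [15], and multipliers on distant deviations as in [11]. Sign-change arguments were used in moral hazard by Jewitt [12]. The principle that competition has no value under independent noise goes back to Holmström [16]. The additional difficulty here is that falsification makes the DRA's cost depend on the derivative of the indirect utility and also constrains its curvature.

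Section II states the problem and Section III reduces it. Section IV derives the optimal contract, Section V discusses it, and Section VI concludes. Longer proofs are in the Appendix.

*Notation:* We write $u_+=\max(u,0)$. The variable $Z$ is standard Gaussian, with density $\phi$ and distribution function $\Phi$. The Mills ratio is
$$M(z)=\frac{1-\Phi(z)}{\phi(z)}=\int_0^\infty \exp(-vz-v^2/2)\,dv .$$
It is convex, decreases strictly from $\infty$ to $0$, and satisfies $|M'(z)|\phi(z)=\mathbb E(Z-z)_+$. We drop the index $i$ when discussing one customer.

## II. Problem Statement

### A. Timeline

The DRA signs a contract with $N$ customers. Customer $i$ privately chooses an effort $a_i\in\mathbb R$ and learns her true reduction $x_i=a_i+e_i$. The $e_i$ are independent, with common density $f$, distribution function $F$, mean zero and finite variance $\sigma^2$. She then adjusts her base load so that the measured reduction, her *report*, is $R_i$. The bonus is paid after the event. The share is paid later, when $x_i$ is known.

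### B. Utility Functions

As in [1], the utilities of customer $i$ and of the DRA are
$$V_i=P_i-\frac{a_i^2}{2}-\frac{\beta_i}{2}(R_i-x_i)^2,\qquad \Pi=\sum_{i=1}^N(x_i-P_i),\tag{1}$$
where $\beta_i>0$ and
$$P_i=\alpha_ix_i+B_i(R_1,\dots,R_N).\tag{2}$$
Each bonus $B_i$ is an arbitrary nonnegative measurable function. The shares satisfy $\alpha_i\ge0$ and $\sum_i\alpha_i\le\bar\alpha$ for a given $\bar\alpha\in(0,1)$. This is a closed version of [1, Assumption 4].

### C. Problem Formulation

A strategy consists of an effort and a measurable rule $x_i\mapsto R_i$. An *equilibrium* is a profile of strategies, with finite expected payments and costs, in which no customer gains by changing her effort, her rule, or both. Efforts are hidden, so the other customers' reports do not react to a deviation.

In problem $\mathcal P_1$, the DRA chooses a contract and an equilibrium to maximize $\mathbb E\Pi$ subject to $\mathbb EV_i\ge0$ for all $i$. Problem $\mathcal P_\Gamma$ adds the requirement $\sum_i\mathbb Ex_i=\Gamma$ for a given $\Gamma>0$. It is the specified-reduction problem of [1] without the restriction to Cournot bonuses.

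## III. Structure of the Proposed Contract

### A. Some Simple Contracts

Two examples show why the concavity assumptions should be dropped.

**Example 1.** A nonnegative concave function on $\mathbb R$ is constant. Under [1, Assumption 5], therefore, each customer reports truthfully and chooses $a_i=\alpha_i$. The DRA earns at most $\sum_i\alpha_i(1-\alpha_i)<1$, whatever the number of customers.

**Example 2.** Take $B(R)=\mu(R-R_0)_+$ with $\mu>0$. The best bonus net of falsification cost is $\mu(x-x_0)_+$, where $x_0=R_0-\mu/(2\beta)$. For continuous $f$, expected utility has second derivative $\mu f(x_0-a)-1$ in the effort. It is not concave when the noise is concentrated.

### B. Reduction to a Convex Program

We describe a contract by the bonus net of falsification cost, $w(z)$, that a customer obtains when $x=a+z$. Write $W(t)=\mathbb Ew(e+t)$. Let $\mathcal W$ be the set of functions $w:\mathbb R\to[0,\infty)$ such that $w(z)+\beta z^2/2$ is convex, $W$ is finite everywhere, and $\mathbb Ew'(e)^2<\infty$. For $m\in\mathbb R$, define
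$$
\begin{aligned}
K(m)=\min_{w\in\mathcal W}\ & J(w):=\mathbb E\Big[w(e)+\frac{w'(e)^2}{2\beta}\Big]\\
\text{s.t. }\ & W(t)-W(0)\le mt+\frac{t^2}{2}\quad\text{for all }t\in\mathbb R .
\end{aligned}\tag{3}
$$
The constraints are jointly linear in $(w,m)$.

**Lemma 1.** *Every $w$ feasible for (3) satisfies $\mathbb Ew'=m$. In any equilibrium of any contract, each customer has a $w$ that is feasible for $m=a-\alpha$, such that her expected bonus is $J(w)$ and, almost surely,*
$$R=x+w'(x-a)/\beta .\tag{4}$$
*Conversely, if $w$ is feasible for $m$ and $a=\alpha+m$, then the bonus*
$$B(R)=\inf_{z}\Big[w(z)+\frac\beta2(R-a-z)^2\Big]\tag{5}$$
*implements the effort $a$ and the report (4). It is nonnegative and individually rational, and its expected value is $J(w)$.*

*Proof.* See Appendix. ∎

**Remark 1.** Every equilibrium thus satisfies
$$\mathbb E[R_i-x_i]=(a_i-\alpha_i)/\beta_i .\tag{6}$$
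This quantifies the impossibility result [1, Theorem 1]. The first-best effort $a_i=1$ entails a mean phantom reduction of exactly $(1-\alpha_i)/\beta_i$, whatever the bonus.

**Theorem 1.** *Let $f$ be any density with mean zero and finite variance, and put $\gamma=1+1/\beta$.*

*(i) The minimum in (3) is attained, and the minimizer is unique if $f>0$. The function $K$ is convex, $K(0)=0$, and*
$$\gamma m^2/2\le K(m)\le\gamma(m^2+\sigma^2)/2 .\tag{7}$$

*(ii) The value of $\mathcal P_1$ is*
$$\max_{\{\alpha_i\},\{m_i\}}\ \sum_{i=1}^N\big[(1-\alpha_i)(\alpha_i+m_i)-K_i(m_i)\big]\tag{8}$$
*over admissible shares. For $\mathcal P_\Gamma$, add the constraint $\sum_i(\alpha_i+m_i)=\Gamma$. In both problems the maximum is attained, every maximizer has $m_i\ge0$, and the bonuses (5) built from the minimizers of (3) form an optimal contract. In particular, the DRA gains nothing by making a bonus depend on other customers' reports.*

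*(iii) Every maximizer for $\mathcal P_1$ satisfies*
$$1-\alpha_i\in\partial K_i(m_i),\qquad \alpha_i=\tfrac12(1-m_i-\xi)_+\tag{9}$$
*for some $\xi\ge0$ with $\xi(\bar\alpha-\sum_i\alpha_i)=0$. If all $\beta_i\le2$, these conditions are also sufficient among admissible shares.*

*Proof.* See Appendix. ∎

## IV. Design of the Contract

It remains to solve (3).

### A. The Optimal Report

**Assumption 1.** The density $f$ is positive and $C^2$ on $\mathbb R$, and $(\log f)''\ge-\kappa$ for some $\kappa>0$.

This covers Gaussian, logistic and finite-variance Student noise, and any noise with an independent Gaussian component. Define
$$k_t(z)=\frac{f(z-t)-f(z)+tf'(z)}{t^2f(z)},\qquad k_0=\frac{f''}{2f},\qquad g_w(t)=\mathbb E[k_t(e)w(e)].\tag{10}$$
We show in the Appendix that the constraints in (3) are equivalent to $\mathbb Ew'=m$ and $g_w\le\frac12$. Given $\lambda\in\mathbb R$ and a finite measure $\nu\ge0$ on $\mathbb R$, put
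$$
\begin{aligned}
q(z)&=1+\lambda\frac{f'(z)}{f(z)}+\int k_t(z)\,d\nu(t),\\
Q(z)&=F(z)+\lambda f(z)+\int\frac{F(z-t)-F(z)+tf(z)}{t^2}\,d\nu(t).
\end{aligned}\tag{11}
$$
The last integrand is $f'(z)/2$ at $t=0$. Note that $Q'=qf$.

We say that $w$ *follows* a function $\psi$ on an open interval $I$ if $w'=\beta\psi$ on $I$ outside a union of disjoint open *pooling intervals*. Each pooling interval $(l_1,l_2)$ must have $l_1,l_2\in I$, and on it
$$w''=-\beta,\qquad H(z):=\int_{l_1}^z\Big(\psi-\frac{w'}\beta\Big)f\ge0,\qquad H(l_2)=0 .\tag{12}$$
By (4), the falsification equals $\psi$ outside the pooling intervals, and the report is constant on each of them.

**Theorem 2.** *Let Assumption 1 hold, let $w$ solve (3), and let $\lambda\in\partial K(m)$. There is a finite measure $\nu\ge0$, concentrated on $\{g_w=\frac12\}$, such that $w$ minimizes*
$$L(u)=\mathbb E\big[qu+u'^2/(2\beta)\big]$$
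*over $\mathcal W$. Moreover, $w$ is $C^1$, and $q\ge0$ wherever $w=0$. On each component of $\{w>0\}$, the function $w$ follows $(Q-c)/f$ for a constant $c$, and $Q=c$ at each finite endpoint of the component.*

*Proof.* See Appendix. ∎

### B. Gaussian Noise

Now let $e\sim\mathcal N(0,\sigma^2)$. The substitution $w(z)=\sigma^2\hat w(z/\sigma)$ turns (3) into the same program with unit variance and $m/\sigma$ in place of $m$. We therefore take $\sigma=1$.

If $\nu$ is a mass $\eta\ge0$ at one point $\tau$, then $\psi=(Q-c)/\phi$ becomes
$$\psi(z)=\lambda+\frac{\Phi(z)-c}{\phi(z)}+\eta\,\frac{\Phi(z-\tau)-\Phi(z)+\tau\phi(z)}{\tau^2\phi(z)},\tag{13}$$
where the last term is $-\eta z/2$ if $\tau=0$. Call a $C^1$ function $w\in\mathcal W$ a *candidate* if, for some $\lambda,\eta,\tau$ and $-\infty<z_0<z_1\le\infty$:

1. $\{w>0\}=(z_0,z_1)$, and $q\ge0$ outside this interval;
2. $Q(z_0)=Q(z_1)=c$, where $Q(\infty)=1$;
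3. $w$ follows (13) on $(z_0,z_1)$ with at most one pooling interval.

A candidate is determined by the numbers $\lambda,\eta,\tau,z_0,z_1,l_1,l_2$. The simplest candidates are the hazard-rate functions
$$w_y(z)=\beta\int_{-\infty}^z\big(M(y)-M(v)\big)_+\,dv,\qquad y\in\mathbb R .\tag{14}$$
The quantity $m(y)=\mathbb Ew_y'$ decreases continuously and strictly from $\infty$ to $0$. Our main result is the following.

**Theorem 3.** *Let $e\sim\mathcal N(0,1)$, $\beta>0$ and $m>0$. There is a least real number $y_\beta$ with $\sup_tg_{w_{y_\beta}}(t)\le\frac12$.*

*(i) If $m\le m(y_\beta)$, the solution of (3) is the function $w_y$ with $m(y)=m$.*

*(ii) If $m>m(y_\beta)$, a function $w$ solves (3) if and only if it is a candidate with $\eta>0$ and*
$$\mathbb Ew'=m,\qquad g_w(\tau)=\tfrac12,\qquad g_w'(\tau)=0 .\tag{15}$$
*Exactly one such function exists.*

*(iii) The customer reports truthfully when $x-a\notin(z_0,z_1)$. If $\eta=0$ or $\eta+\lambda\tau\le0$, then $z_1=\infty$ and she over-reports throughout $(z_0,\infty)$. Otherwise $z_1<\infty$, and there is a point $\hat z\in(z_0,z_1)$ such that she over-reports on $(z_0,\hat z)$ and under-reports on $(\hat z,z_1)$.*

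*Proof.* See Appendix. ∎

**Remark 2.** No global incentive constraint has to be checked in (ii). For a candidate, the three equations (15) imply all of them.

### C. When Under-Reporting Is Optimal

Let $\mathcal U_\beta$ be the set of $m>0$ for which the solution in Theorem 3 involves under-reporting.

**Theorem 4.** *Let $e\sim\mathcal N(0,1)$.*

*(i) For every $\beta$, the set $\mathcal U_\beta$ lies in a compact subset of $(0,\infty)$.*

*(ii) There is an absolute constant $\beta_{\rm low}>0$ such that $\mathcal U_\beta$ is empty for $\beta\le\beta_{\rm low}$.*

*(iii) For every $\beta\ge2$, the set $\mathcal U_\beta$ is nonempty.*

*(iv) We have $m\in\mathcal U_\beta$ whenever $\beta>8\exp(2+3m+m^2/2)/\phi(3+2/m)$.*

**Corollary 1.** *Consider any optimal contract for $\mathcal P_1$ with Gaussian noise of any variance. Every customer over-reports with positive probability. Customer $i$ almost surely does not under-report if $\beta_i\le\beta_{\rm low}$. She under-reports with positive probability if $\beta_i$ exceeds a constant that depends only on $\sigma$ and $\bar\alpha$.*

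*Proofs.* See Appendix. ∎

### D. Extension to Bonuses of Either Sign

The linear and Cournot bonuses of [1] take negative values. To compare with them, we now allow fines and keep the constraint $\mathbb EV_i\ge0$.

**Proposition 1.** *With fines allowed, for any $f$ as in Section II, the value of $\mathcal P_1$ is*
$$\max_{\{\alpha_i\},\{a_i\}}\ \sum_i\Big[a_i-\frac{a_i^2}2-\frac{(a_i-\alpha_i)^2}{2\beta_i}\Big].$$
*For $\mathcal P_\Gamma$, add $\sum_ia_i=\Gamma$. Affine bonuses attain this value. Every contract falls short of it by at least $\sum_i\beta_i\operatorname{Var}(R_i-x_i)/2$.*

*Proof.* Suppose a customer changes her effort by $t$ and keeps the same report as a function of $e$. Her utility changes by $t(\alpha-a+\beta\mathbb E[R-x])-(1+\beta)t^2/2$. Hence (6) still holds. By (1), the expected profit from this customer is then
$$a-\frac{a^2}2-\frac{(a-\alpha)^2}{2\beta}-\frac\beta2\operatorname{Var}(R-x)-\mathbb EV .$$
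An affine bonus with slope $a-\alpha$ implements $a$ and makes $R-x$ constant. Its intercept can be chosen so that $\mathbb EV=0$. ∎

## V. Illustration and Discussion

*Gain over concave bonuses.* Take identical customers and zero shares. By (7), the DRA earns at least $N(1/\gamma-\gamma\sigma^2)/2$. For $\beta=1$, $\sigma=0.1$ and $N=100$ this is $24$, against less than $1$ in Example 1. For Gaussian noise, the proof of Corollary 1 shows that the profit grows linearly in $N$ for every $\sigma$.

*Gain over the Cournot bonus.* Under $B_i=R_i(\lambda-\sum_jR_j)$, the best report is a constant plus $\beta x_i/(\beta+2)$. By Proposition 1, this contract loses at least $2N\beta\sigma^2/(\beta+2)^2$ relative to the optimum with fines.

*Shape of the bonus.* Along the reports (4), the bonus is $w+w'^2/(2\beta)$, so $dB=w'\,dR$. For Gaussian noise it is zero for small reports. It then either increases forever, or rises to a peak and falls back to zero. The second shape occurs exactly when there is under-reporting.

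*Ties.* A customer may be indifferent between the intended effort and another one. Replacing $w$ by $(1-\epsilon)w+\epsilon(z+2m)^2/4$ makes the intended effort her unique best choice. The extra cost vanishes as $\epsilon\to0$.

## VI. Conclusion and Future Directions

For the share-plus-bonus model with quadratic costs, we reduced the design of each bonus to a convex program and solved that program for Gaussian noise. Several questions remain. The finite description in Theorem 3 is proved only in the Gaussian case. The infimum of the $\beta$ for which under-reporting can occur lies in $(0,2]$, but we have not determined it. When some $\beta_i>2$, we have shown only that (9) is necessary, so its solutions must be compared through (8). Correlated noise, under which other customers' reports carry information, would need a different reduction.

## Appendix

### Proof of Lemma 1

For $w\in\mathcal W$, convexity gives
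$$w(z+t)-w(z)-tw'(z)\ge-\beta t^2/2 .\tag{16}$$
A feasible $w$ therefore satisfies $t\,\mathbb Ew'-\beta t^2/2\le mt+t^2/2$ for all $t$. Hence $\mathbb Ew'=m$.

Fix an equilibrium. Let $b(r)$ be a customer's expected bonus when she reports $r$. By independence it does not depend on $x$, and it is finite since otherwise she would deviate. Put
$$U(x)=\sup_r\,[b(r)-\beta(r-x)^2/2].$$
Then $U\ge0$ and $U(x)+\beta x^2/2$ is convex.

A supremum of continuous functions on $\mathbb R$ equals the supremum of a countable subfamily. Choosing the best of the first $n$ reports in that family is a valid rule. By monotone convergence, the supremum of her utility at effort $a'$ is
$$\alpha a'-a'^2/2+\mathbb EU(a'+e).$$
In equilibrium this is finite for all $a'$ and is maximized at $a$. Thus $U$ is finite almost everywhere, hence everywhere by convexity, and $w(z)=U(a+z)$ satisfies the constraints in (3) with $m=a-\alpha$.

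Her report attains the supremum defining $U$ almost surely. Where $U$ is differentiable, this forces $U'(x)=\beta(R-x)$, which is (4). It follows that $\mathbb Ew'^2<\infty$ and $\mathbb Eb(R)=J(w)$.

Conversely, (5) gives $B(R)-\beta(R-x)^2/2\le w(x-a)$. Equality holds at the report (4), because the function minimized in (5) is then convex and stationary at $z=x-a$. The constraints in (3) now say that $a$ is a best effort. Zero effort with truthful reporting yields nonnegative expected utility, so individual rationality holds. ∎

### Proof of Theorem 1

(i) The constraint at $t=-m$ gives $\mathbb Ew\ge m^2/2$, and Jensen's inequality gives $\mathbb Ew'^2\ge m^2$. The function $(z+m)^2/2$ is feasible. These facts prove (7). The function $0$ gives $K(0)=0$. Joint convexity of (3) in $(w,m)$ shows that $K$ is convex.

Let $w_n$ be a minimizing sequence. Integrating the constraints over $|t|\le T$ bounds $\int w_n(z)\Pr(|z-e|\le T)\,dz$ for each $T$. The convex functions $w_n+\beta z^2/2$ are thus bounded in $L^1_{\rm loc}$. Along a subsequence, $w_n\to w$ locally uniformly and $w_n'\to w'$ almost everywhere.

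Fatou's lemma gives $w\in\mathcal W$ and $J(w)\le K(m)$. The $w_n'(e)$ are bounded in $L^2$, so $\mathbb Ew'=m$. For $w_n$, the left side of (16) at $z=e$ is bounded below and has mean at most $t^2/2$. Fatou's lemma then shows that $w$ is feasible.

If $f>0$, strict convexity in $w'$ shows that two minimizers differ by a constant. Equality of their costs makes the constant zero.

(ii) The formulas follow from Lemma 1, and the maxima are attained by (7). In $\mathcal P_1$, a negative $m_i$ is worse than $m_i=0$.

In $\mathcal P_\Gamma$, the DRA minimizes $\sum_i[\alpha_ia_i+K_i(m_i)]$. By (7), each term is positive unless $\alpha_i=m_i=0$. If some efforts are negative, replace the corresponding pairs $(\alpha_i,m_i)$ by zero and scale down the others to restore the total $\Gamma$. This lowers the cost. If $0\le a_i<\alpha_i$, replacing $(\alpha_i,m_i)$ by $(a_i,0)$ also lowers it. Hence $m_i\ge0$.

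(iii) Conditions (9) express optimality in $m$ for fixed $\alpha$, and in $\alpha$ for fixed $m$. The function
$$K(m)-\frac{m^2}{2\beta}=\min_w\Big[\mathbb Ew+\frac{\operatorname{Var}w'}{2\beta}\Big]$$
is convex. The form $\alpha^2+\alpha m+m^2/(2\beta)$ is convex when $\beta\le2$. In that case (8) is a concave program, and (9) are its Karush–Kuhn–Tucker conditions. ∎

### Proof of Theorem 2

*Step 1: The constraints.* Put $\ell=-f'/f$. Assumption 1 gives
$$f(z-t)/f(z)\ge\exp\big(t\ell(z)-\kappa t^2/2\big)\ge1+t\ell(z)-\kappa t^2/2 .$$
Thus $k_t\ge-\kappa/2$. Integrating the first inequality in $t$ shows that $f$ is bounded.

Taking $t=\pm1$ shows that $\mathbb E[|\ell|u]<\infty$ for $u\in\mathcal W$. Integration by parts then gives $\mathbb Eu'=\mathbb E[\ell u]$. Hence, for $t\ne0$,
$$t^2g_u(t)=\mathbb Eu(e+t)-\mathbb Eu-t\,\mathbb Eu'.$$
Fatou's lemma gives $g_u(0)\le\liminf_{t\to0}g_u(t)$. Feasibility is therefore equivalent to $\mathbb Eu'=m$ and $g_u\le\frac12$.

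The function $k_t(z)$ is jointly continuous and tends to zero as $|t|\to\infty$, locally uniformly in $z$. So $q$ is continuous, and
$$L(u)=J(u)-\lambda\,\mathbb Eu'+\int g_u\,d\nu .$$

*Step 2: The multipliers.* Let $Y$ be the space of continuous functions on the one-point compactification of $\mathbb R$. On $\mathbb R\times Y$ define
$$\mathcal K(m',h)=\inf\{J(u):u\in\mathcal W,\ \mathbb Eu'=m',\ g_u\le\tfrac12+h\text{ on }\mathbb R\}.$$
This function is convex, nonnegative, and nonincreasing in $h$. It is bounded above near $(m,0)$, because $u=(z+2m')^2/4$ has $g_u\le\frac14$. Its directional derivative at $(m,0)$ is therefore continuous and sublinear. By the Hahn–Banach and Riesz theorems, $\lambda$ extends to a subgradient $(\lambda,-\bar\nu)$, where $\bar\nu$ is a finite nonnegative measure. Let $\nu$ be the restriction of $\bar\nu$ to $\mathbb R$.

If $u\in\mathcal W$ has compact support, then $h=g_u-\frac12$ lies in $Y$ and $h(\infty)<0$. The subgradient inequality yields
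$$L(u)\ge K(m)-\lambda m+\nu(\mathbb R)/2 .\tag{17}$$

For general $u\in\mathcal W$, let $u_n=u$ on $[-n,n]$. Outside this interval, let $u_n$ be the positive part of the parabola with second derivative $-\beta$ that is tangent to $u$ at the nearer endpoint. Then $u_n\in\mathcal W$ has compact support, and
$$0\le u_n\le u,\qquad |u_n'|\le|u'|+|u'(0)|+\beta|z|,$$
with one-sided derivatives where needed. Hence $J(u_n)\to J(u)$ and $\mathbb Eu_n'\to\mathbb Eu'$. Also $g_{u_n}\le g_u+\kappa\,\mathbb E[u-u_n]/2$. So (17) holds on all of $\mathcal W$.

Since $g_w\le\frac12$, the function $w$ satisfies the reverse inequality. It therefore minimizes $L$, and $g_w=\frac12$ holds $\nu$-almost everywhere.

*Step 3: Smoothness.* The derivative $w'$ can only jump upward. Suppose it jumps by $j>0$ at $y$. Replace $w$ by its chord on $[y-\epsilon,y+\epsilon]$. For small $\epsilon$, the slope of the chord lies between the adjacent slopes, so the new function is in $\mathcal W$. The change in $L$ is $-\epsilon f(y)j^2/(4\beta)+o(\epsilon)$, which is negative. Hence $w$ is $C^1$.

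*Step 4: The zero set.* Suppose $w(y)=0$ and $q<0$ on $[y-\delta,y+\delta]$. Put $p(z)=\epsilon(\delta^2-(z-y)^2)$ and $u=(p-w)_+\not\equiv0$. For $2\epsilon\le\beta$, we have $w+u=\max(w,p)\in\mathcal W$. On $\{u>0\}$ we have $p'^2-w'^2\le2p'u'$. Therefore
$$L(w+u)-L(w)\le\int u\,\big[qf-(p'f)'/\beta\big].$$
This is negative for small $\epsilon$, a contradiction.

*Step 5: Pooling.* Let $I$ be a component of $\{w>0\}$. The function $r(z)=z+w'(z)/\beta$ is continuous and nondecreasing. Let $S$ be the support of the measure $dr$ in $I$. It has no isolated points.

On a component of $I\setminus S$, the function $w$ is a strictly concave parabola. Since $w\ge0$, such a component is bounded. It cannot end at a finite endpoint of $I$, because $w=w'=0$ there. Both its endpoints thus lie in $S$, and $S$ accumulates at both ends of $I$.

Let $\pi_1,\pi_2$ be the normalized restrictions of $dr$ to two disjoint compact subintervals of $I$ with positive mass. Their means differ. We can therefore choose a constant $c$ and a primitive $H$ of $Q-c-w'f/\beta$ such that $\int H\,d\pi_1=\int H\,d\pi_2=0$.

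Let $\pi$ be a probability measure with compact support in $I$. Choose $c_1,c_2$ so that $\zeta=\pi-c_1\pi_1-c_2\pi_2$ annihilates affine functions. Then $\zeta=u''$ for a Lipschitz function $u$ with compact support in $I$. The negative part of $\zeta$ is dominated by a multiple of $dr$, so $w+\epsilon u\in\mathcal W$ for small $\epsilon>0$. Minimality and integration by parts give
$$0\le\int(qu+w'u'/\beta)f=\int H\,d\zeta=\int H\,d\pi .$$

Taking point masses shows that $H\ge0$ on $I$. If $\pi$ is a normalized restriction of $dr$, then $w-\epsilon u$ is admissible too, and equality holds. Hence $H=0$ on $S$. Since $H$ is $C^1$ and nonnegative, $H'=0$ on $S$ as well. Thus $w$ follows $(Q-c)/f$, with the components of $I\setminus S$ as pooling intervals. Passing along $S$ to a finite endpoint of $I$ gives $Q=c$ there. ∎

### Proof of Theorem 3

We use Laguerre's rule of signs [17, Part V] in the following form. *Let $D$ be piecewise continuous and not almost everywhere zero, with $\mathbb E[|D(Z)|\exp(tZ)]<\infty$ for all $t$. If $D$ changes sign at most $n$ times, then $t\mapsto\mathbb ED(Z+t)$ has at most $n$ real zeros, counted with multiplicity.* To verify it, let $y$ be a point of sign change. Differentiating $\mathbb E[D(Z)\exp(t(Z-y))]$ replaces $D$ by $(z-y)D$, which has one sign change fewer. Rolle's theorem and induction give the rule.

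Let $w$ solve (3), and take $\lambda,\nu$ from Theorem 2. Convexity and (7) give $\lambda\ge K(m)/m\ge m/2$. Here
$$k_t(z)=\frac{\exp(tz-t^2/2)-1-tz}{t^2},\qquad k_0(z)=\frac{z^2-1}2 .$$
So $q$ is strictly convex or equals $1-\lambda z$. Dominated convergence gives $Q(-\infty)=0$ and $Q(\infty)=1$.

*Step 1: The set $\{w>0\}$.* The function $r$ is monotone and $\mathbb Er(Z)^2<\infty$. Hence $w'\phi\to0$ at $\pm\infty$. Passing to the limit along $S$ shows that $Q=c$ at infinite endpoints of a component too.

Each component $I$ therefore satisfies $\int_Iq\phi=0$, so it meets $\{q<0\}$. That set is an interval $(n_0,n_1)$, and it lies in $\{w>0\}$. As $w\not\equiv0$, there is exactly one component $I=(z_0,z_1)$. Write $\psi=(Q-c)/\phi$. Across a pooling interval, $w'$ interpolates linearly between the endpoint values of $\beta\psi$.

If $n_0=-\infty$, then $Q$ first decreases and then increases. So $\psi\le0$ on $I$, contradicting $\mathbb Ew'>0$. Hence $n_0$ is finite, and by convexity $q(z)\ge\delta|z|$ near $-\infty$ for some $\delta>0$. If $z_0=-\infty$, then $c=0$ and $\psi\ge\delta$ near $-\infty$. This gives $w'\ge\beta\delta$ there, contradicting $w\ge0$. So $z_0$ is finite. Since $q>0$ to the left of $z_0$ and $q\ge0$ to the right of $z_1$, we have $0<c\le1$.

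There are now two cases.

- If $n_1=\infty$, then $z_1=\infty$, and $\psi$ and $w'$ are positive on $I$.
- If $n_1<\infty$, the argument used for $z_0$ shows that $z_1<\infty$. On $I$, the function $Q-c$ increases, decreases and increases again, and it vanishes at both ends. So $w'$ changes sign at most once, from positive to negative. It does change sign, because $w(z_0)=w(z_1)=0$.

*Step 2: Counting zeros.* Put $G(t)=W(t)-W(0)-mt-t^2/2$ and $D(z)=w'(z)-z-m$. Then $G'(t)=\mathbb ED(Z+t)$. We claim that $G'$ has at most three zeros, counted with multiplicity.

By the rule of signs, it suffices to exclude points $y_1<y_2<y_3<y_4$ at which $D$ has signs $-,+,-,+$. The function $D$ decreases on $(-\infty,z_0]$, so $y_2>z_0$. Since $\mathbb E[Zw]=m>0$, we have $z_1>0$. Thus $D<0$ on $[z_1,\infty)$, and $y_4<z_1$.

The function $D$ decreases on every pooling interval. If $y_2$ or $y_4$ lies in one, move it to the left endpoint. If $y_3$ lies in one, move it to the right endpoint. The signs and the order of these three points are preserved. At the new points, $D\phi$ equals
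$$\Delta(z)=\beta(Q(z)-c)-(z+m)\phi(z).$$
Therefore
$$\Delta(y_2)>0,\qquad \Delta(y_3)<0,\qquad \Delta(y_4)>0\ge\Delta(z_1).$$
So $\Delta'$ takes the signs $-,+,-$ in this order. But
$$\Delta'/\phi=\beta q-1+z(z+m)$$
is convex, a contradiction. The same argument applies to any candidate with $\mathbb Ew'=m$.

*Step 3: The solution is a candidate.* The function $g_w-\frac12=G/t^2$ is analytic and nonpositive, so its zeros are at least double. Two distinct zeros would give $G$ six zeros and $G'$ five, contradicting Step 2. Hence $\nu=\eta\delta_\tau$, and (15) holds if $\eta>0$.

Using $\phi(z-v)/\phi(z)=\exp(vz-v^2/2)$, we can write (13) as an affine function plus
$$\int_{\mathbb R}\chi(v)\exp(vz-v^2/2)\,dv .$$
Here $\chi=-c<0$ to the left of $\min(0,\tau)$, $\chi=1-c\ge0$ to the right of $\max(0,\tau)$, and $\chi$ is constant in between. So $(v-v_0)\chi(v)\ge0$ for some $v_0$, and $\exp(-v_0z)\psi''(z)$ is strictly increasing. Consequently $\{\psi'<-1\}$ is an interval, and $\psi'$ is not constant on any interval.

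On $S$, the function $z+\psi=r$ is nondecreasing. Since $S$ has no isolated points, $\psi'\ge-1$ on $S$. On a pooling interval, $\psi'$ has average $-1$, so that interval meets $\{\psi'<-1\}$. There is therefore at most one pooling interval.

*Step 4: Every candidate minimizes its own $L$.* Let $w$ be any candidate, and extend $H$ in (12) by zero. Then $w'\phi/\beta=(Q-c)\mathbf 1_I-H'$. For $u\in\mathcal W$, convexity and integration by parts give
$$
\begin{aligned}
L(u)-L(w)&\ge\int\big[q(u-w)+w'(u-w)'/\beta\big]\phi\\
&=\int_{\mathbb R\setminus I}qu\phi+\int H\,d(u'-w')\ \ge0 .
\end{aligned}
$$
The last integral is nonnegative because $d(u'-w')=du'+\beta\,dz\ge0$ on the pooling interval. If $z_1=\infty$, there is no boundary term at infinity, since $|Q-1|/\phi$ grows at most exponentially and $(u-w)(Q-1)$ is therefore integrable there.

Suppose in addition that $w$ is feasible and $\eta(g_w(\tau)-\frac12)=0$. Then any $u$ feasible for some $m'$ satisfies $J(u)\ge J(w)+\lambda(m'-m)$. So $w$ solves (3) and $\lambda\in\partial K(m)$.

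*Step 5: Conclusion.* Since $yM(y)<1$, the function $w_y$ is a candidate with $\eta=0$, $\lambda=M(y)$, $z_0=y$ and $z_1=\infty$. By Step 4 and strict convexity, it is the unique minimizer of $J$ subject only to $\mathbb Eu'=m(y)$. Taylor's formula gives
$$g_{w_y}(t)=\int_0^1(1-v)W_y''(vt)\,dv,\qquad W_y''(t)=\beta\int_y^\infty|M'(z)|\phi(z-t)\,dz .\tag{18}$$
This is continuous and decreasing in $y$. It is at most $\beta|M'(y)|/2$, which tends to zero as $y\to\infty$. At $t=0$ it equals $\beta\,\mathbb E(Z-y)_+^2/4$, which tends to infinity as $y\to-\infty$. So $w_y$ is feasible exactly for $y$ in a half-line $[y_\beta,\infty)$. This proves (i).

If the solution has $\eta=0$, Step 1 gives $c=1$ and $\psi=\lambda-M$. This function is increasing, so there is no pooling and $w=w_y$. Thus $\eta>0$ when $m>m(y_\beta)$. With Step 3, this proves necessity in (ii).

Conversely, let a candidate satisfy (15). Then $G=t^2(g_w-\frac12)$ has at least four zeros, and by Step 2 it has no more. So $g_w-\frac12$ has a single double zero and does not change sign. As $t\to-\infty$ we have $W(t)\to0$, and hence $G(t)\to-\infty$. Thus $g_w\le\frac12$, and Step 4 shows that $w$ is optimal. Theorem 1 gives existence and uniqueness.

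Finally, $n_1<\infty$ exactly when $q'(z)>0$ for large $z$. This fails if $\eta=0$, and it holds if $\eta>0$ and $\tau\ge0$. For $\eta>0$ and $\tau<0$, we have $q'(\infty)=(\eta+\lambda\tau)/|\tau|$. Since $\lambda>0$, part (iii) follows from Step 1. ∎

### Proof of Theorem 4

Let $w$ be the solution, with multipliers $\lambda,\eta,\tau$. We use two facts. First, $L(u)\ge L(w)$ shows that, for $u\in\mathcal W$,
$$\mathbb Eu'=m\ \text{ and }\ J(u)<K(m)\quad\Longrightarrow\quad\eta>0\ \text{ and }\ g_u(\tau)>\tfrac12 .\tag{19}$$

Second, $L(\theta w)$ is minimized over $\theta\in[0,1]$ at $\theta=1$. Hence
$$\mathbb Ew-\lambda m+\eta/2+\mathbb Ew'^2/\beta\le0,$$
so $\eta\le2\lambda m-(2\gamma-1)m^2$. By (7), $\lambda\le K(m+1)-K(m)\le\gamma(m+1)$. Together these give $\eta/\lambda\le2+m/\gamma$. By Theorem 3(iii),
$$m\in\mathcal U_\beta\quad\Longrightarrow\quad\tau>-2-m/\gamma .\tag{20}$$

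(i) Theorem 3(i) excludes small $m$. For large $m$ we prove a uniform statement: for each $\bar\beta$ there is $m_1$ such that $m\notin\mathcal U_\beta$ whenever $\beta\le\bar\beta$ and $m\ge\max(m_1,1/\beta)$.

Put $\epsilon=1/(2+2\bar\beta)$, so that $2+m/\gamma\le(1-\epsilon)m$ for large $m$. Let
$$u(z)=\mu(z+d)_+,\qquad d=(1-\epsilon^2/2)\,m/2,\qquad\mu=m/\Phi(d).$$
Then $\mathbb Eu'=m$. Uniformly over $1/\beta\le m$,
$$J(u)=md+m^2/(2\beta)+o(1),$$
which is less than $K(m)$ for large $m$ by (7).

For $t\ge-d/2$, Taylor's formula gives $g_u(t)\le\mu\phi(d/2)/2\to0$. For $t=-s$ with $d/2\le s\le(1-\epsilon)m$, we have
$$s^2g_u(-s)\le\mu\,\mathbb E(s-d-Z)_+\le m(s-d)_++O(m).$$
On this range,
$$s^2/2-m(s-d)_+\ge\min(d^2/8,\ \epsilon^2m^2/4).$$
So for large $m$, $g_u\le\frac12$ on $[-(1-\epsilon)m,\infty)$. By (19), $\tau<-(1-\epsilon)m$. By (20), $m\notin\mathcal U_\beta$.

(ii) For small $\beta$, the uniform statement with $\bar\beta=1$ covers all $m\ge1/\beta$. It remains to treat $m(y_\beta)<m=m(y)\le1/\beta$. There $J(w_y)<K(m)$ and $2+m/\gamma\le3$. By (18)–(20), it suffices to show that $W_y''\le1$ on $[-3,\infty)$.

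Put $v=(-y)_+$. We have $|M'|\le1$ on $[0,\infty)$, and $|M'|\phi\le1+v$ on $[-v,0]$. Hence, for $t\ge-3$,
$$W_y''(t)\le\beta+\beta v(1+v)\exp(3v).$$
If $v>0$, then $M(y)\ge\exp(v^2/2)$ and $1/\beta\ge m\ge\beta(M(y)-M(0))/2$. So $v=O(\sqrt{\log(1/\beta)})$, and the bound tends to zero with $\beta$.

(iii) Choose $y$ so that $W_y''(0)=\beta\,\mathbb E(Z-y)_+^2/2=1$. Since $\beta\ge2$ and
$$\mathbb E(Z+\tfrac12)_+^2\ge\tfrac12+\phi(0)+\tfrac18>1,$$
we have $y>-\frac12$. Therefore
$$\frac{W_y'''(0)}\beta=\int_y^\infty z\,\mathbb E(Z-z)_+\,dz\ge\frac{\phi(0)}3-\frac{\phi(0)+1/2}{8}>0 .$$

The function $w_y''-1$ changes sign at most twice, so $W_y''-1$ has at most two zeros. One is at $0$. Another is positive, because $W_y'''(0)>0$ and $W_y''(\infty)=0$. Hence $W_y''<1$ on $(-\infty,0)$.

By (18), $g_{w_y}(t)\le\frac12$ for $t\le0$, while $g_{w_y}(t)>\frac12$ for small $t>0$. So $w_y$ is infeasible, and $J(w_y)<K(m(y))$. By (19), the solution for $m(y)$ has $\eta>0$ and $\tau>0$. Thus $m(y)\in\mathcal U_\beta$.

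(iv) Suppose $m\notin\mathcal U_\beta$, so that $w'\ge0$ and $c=1$. If $\eta>0$, then $s=-\tau$ satisfies $\eta\le\lambda s$ and $m-s=W'(-s)\ge0$. Hence, for $z\ge0$,
$$-q'(z)=\lambda-\frac\eta s\big(1-\exp(-sz-s^2/2)\big)\ge\frac m2\exp(-mz-m^2/2).$$
The same lower bound holds if $\eta=0$.

Put $z_2=2/m$. From $m=\mathbb E[Zw]\ge z_0\,\mathbb Ew$ and $\mathbb Ew\ge m^2/2$, we get $z_0\le z_2$. On $[z_2,z_2+3]$,
$$-q'\ge\rho:=\frac m2\exp(-2-3m-m^2/2).$$
The function $q$ is decreasing and vanishes at $n_0$. By (12) and integration by parts,
$$\frac m\beta=\int_{z_0}^\infty(Q-1)\,dz=\int_{z_0}^\infty|z-n_0|\,|q|\,\phi\,dz .$$
We have $|z-n_0|\ge\frac12$ and $|q|\ge\rho/2$ on $[z_2+2,z_2+3]$ if $n_0\le z_2+\frac32$, and on $[z_2,z_2+1]$ otherwise. So $m/\beta\ge\rho\,\phi(z_2+3)/4$. This contradicts the hypothesis on $\beta$. ∎

### Proof of Corollary 1

For unit variance and $y\ge y_\beta$, the inequality $L(w_y)\le L(0)$ gives $K(m(y))\le M(y)m(y)$. After scaling, $K(m)/m\to0$ as $m\downarrow0$ for every $\sigma$. Since $m_i$ maximizes $(1-\alpha_i)m-K_i(m)$, it is positive. Theorems 3(iii) and 4(ii) give the first two claims.

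As $\beta$ increases, $\mathcal W$ grows and $J$ decreases, so $K$ is nonincreasing in $\beta$. For $\beta_i\ge1$, therefore,
$$m_i\ge(1-\alpha_i)m_i-K_i(m_i)\ge\max_{m\ge0}\big[(1-\bar\alpha)m-K(m)|_{\beta=1}\big]>0 .$$
Also $m_i\le2$ by (7). Thus $m_i/\sigma$ lies in a compact subset of $(0,\infty)$ that depends only on $\sigma$ and $\bar\alpha$. The threshold in Theorem 4(iv) is bounded on that set. ∎
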